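# A Short Proof of Gold's Theorem on Language Identification

Claude

*Autonomous unpublished manuscript*

A learner reads the strings of an unknown language one at a time, and after each string guesses a name for the language. Gold (1967) proved that no learner eventually settles on a correct name for every finite language and also for one infinite language. He proved this in five models, which differ in how effective the presentation must be and in what counts as a name. The familiar short proofs reach four of the five at most. They miss the model in which the presentation is primitive recursive and the names are decision procedures.

A short proof of all five cases is given here. Presentations are coded by binary sequences, in such a way that every sequence presents a language of the class. Four cases follow by searching for changes of guess. The fifth follows from a sequence which contains exactly one 1 for each guess that rejects a string of the infinite language: this sequence can have neither finitely nor infinitely many 1's.

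## 1. MOTIVATION: TO PROVE ALL OF GOLD'S THEOREM

Gold's theorem is usually quoted for arbitrary presentations. The full statement says more: the learner fails even when the presentation must be produced by an algorithm. This is delicate, since in a sixth, neighboring model the theorem is false.

My aim is a proof of the full statement which is about as easy as the usual proofs of the weak one. The proof uses no result of learning theory, no normal form for learners, and no recursion theorem. It needs only the elementary facts about primitive recursion listed in Appendix II.

The results are stated in Section 3 and proved in Appendix I. Section 4 explains the idea, and Section 5 compares it with earlier work.

## 2. LEARNABILITY MODELS

The models are those of Gold (1967). Strings over a fixed, finite, nonempty alphabet are identified with the positive integers, by ordering them first by length and then alphabetically. A *language* is a set of strings.

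LEARNABILITY. A learner is an algorithm $G$ which, having received data $i_1,\dots,i_t$, makes a guess $G(i_1,\dots,i_t)$. It need not halt on data which cannot arise. It *identifies a class in the limit* if, on every allowed presentation of every language in the class, its guesses are eventually constant and name that language. As in Gold's paper, a class containing a language with no name is not counted as identifiable.

INFORMATION PRESENTATION. A *text* for $L$ is a sequence $x_1,x_2,\dots$ whose range is $L$. One may allow *arbitrary* texts, only *recursive* texts, or only *primitive recursive* texts.

An *informant* reports at each time whether one string belongs to $L$. The strings may come in any order which omits none (*arbitrary*), in increasing order (*methodical*), or as the learner asks for them (*request*).

NAMING RELATION. Names are Turing machines. A *generator* for $L$ computes a function, possibly partial, with range $L$. A *tester* for $L$ outputs 1 on the strings of $L$ and 0 on all others. Any machine is said to *reject* a string if it halts on that string with output 0.

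## 3. IDENTIFICATION RESULTS

A class is *superfinite* if every finite language and some infinite language belong to it. The three kinds of text and two kinds of name give six models. Primitive recursive text with generators is called *anomalous text*.

**MAIN THEOREM** (Gold, 1967, Theorems I.8 and I.9). *In each of the five text models other than anomalous text, no superfinite class is identifiable in the limit.*

A learner which succeeds on a set of texts succeeds on any subset. It is therefore enough to treat recursive text with either kind of name (Theorem I.1 below) and primitive recursive text with testers (Theorem I.2 below).

The first of these arguments also gives Gold's negative result for informants. His positive results, which are already short, are included so that his whole classification is proved here. It is shown in Table I.

**TABLE I**

THE CLASSIFICATION, AND WHERE IT IS PROVED IN APPENDIX I

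| Model | Identifiable | Not identifiable |
|---|---|---|
| Anomalous text | Recursively enumerable languages (I.4) | |
| Informant (six models) | Primitive recursive languages (I.4) | Recursive languages (I.3) |
| Text (five models) | Finite languages (I.4) | Any superfinite class (I.1, I.2) |

The regular, context-free and context-sensitive classes are superfinite and consist of primitive recursive languages. Each is therefore identifiable from an informant, but not in any of the five text models.

## 4. WHY TEXT FAILS

Fix a list of the strings of the infinite language $L$. Read a binary sequence as instructions: 0 means "repeat the current entry," and 1 means "move to the next entry." Finitely many 1's present a finite language, and infinitely many present $L$. In either case the learner is obliged to succeed. Thus a construction never has to check that it exhausts $L$.

With recursive text one may search ahead for a change of guess, go there, and repeat.

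With primitive recursive text there is no time to search, or even to wait for the learner's current guess. Instead, let each guess earn a single 1 if it rejects some string of $L$. It does not matter which string is rejected, or how late the 1 is paid. The 1 can therefore be put at a position which encodes the time needed to discover the rejection, and this makes the sequence primitive recursive. Guesses of a finite language now keep the text growing, while guesses of $L$ let it stop.

## 5. RELATION TO EARLIER PROOFS

TO THE FAMILIAR SHORT PROOFS. One standard argument presents larger and larger sublanguages, waiting each time until the learner is right. It is sketched in Section 9 of Gold (1967); see also Johnson (2004) and Kleinberg and Mullainathan (2024, Section 3.1). For arbitrary text it takes only a few lines, and I claim no real gain in that case. It does not yield a primitive recursive text.

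The other standard argument uses the locking sequences of Blum and Blum (1975), or the related condition of Angluin (1980); see Alves (2021) for an account. A locking sequence is a finite sequence from $L$ after which no data from $L$ can change the guess. Its existence can be proved using recursive texts only, and this gives four of the five models.

In the fifth model, locking sequences need not exist. Let $L$ be infinite and recursive, let $e_1,e_2,\dots$ be an effective list of distinct testers for $L$, and let $p_1,p_2,\dots$ list the primitive recursive functions. Consider the learner which guesses $e_n$ for the least $n$ such that $p_n$ agrees with the text so far. It identifies $L$ from primitive recursive text. Yet after any finite sequence, two different next strings lead to two different guesses.

TO GOLD'S PROOF. The only published proof of the fifth case that I know is Gold's, and it is the closest earlier work. The idea of advancing the text when a time-bounded simulation finds a rejection is his. However, he tests whether the *current* guess rejects the *next unseen* string, which has three costs:

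1. The current guess must be available in time. He therefore first makes the learner primitive recursive, by Theorem 5 of Gold (1965).
2. The next unseen string must be tracked. He therefore defines a pointer and the text by a simultaneous recursion governed by two predicates.
3. The interaction of these predicates must be analyzed. This takes three cases, the last with two subcases.

Counting each rejecting guess once removes all three. The learner is used as given, one sequence is defined by one rule, and the verification is the single equation (I.3).

The argument also proves more. It never uses that the guesses become constant, so it defeats a learner which may switch forever among correct testers. Nor does it use that a tester halts on the members of its language.

TO OTHER DIAGONAL ARGUMENTS. The search for changes of guess in Theorem I.1 is that of Gold and of Blum and Blum. The coding only removes its bookkeeping and lets it serve for both text and informant.

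An adversary who plays 1 whenever the learner predicts finitely many 1's is a standard figure; compare Putnam (1963) and the demons of Kelly (1996). Theorem I.2 makes this adversary primitive recursive. It can be viewed as a direct form of the classical fact that finiteness of a recursively enumerable set is not a $\Pi_2$ property (see Rogers, 1967), although that fact is not used. Encoding a running time in a position is the padding device familiar from Craig (1953).

## APPENDIX I

### PROOFS OF THE IDENTIFICATION RESULTS

The first two proofs share the following notation. Suppose that $G$ identifies a superfinite class, and let $L$ be an infinite member. Since $L$ has a name, it is recursively enumerable, and so it is the range of a primitive recursive function $f$ (Appendix II). To each binary sequence $b=b_1b_2\cdots$ assign the text

$$x_t=f(1+b_1+\cdots+b_{t-1}),\tag{I.1}$$

and let $L_b$ be its range. This text is recursive, or primitive recursive, whenever $b$ is. If $b$ has finitely many 1's then $L_b$ is finite, and otherwise $L_b=L$. Hence $L_b$ always belongs to the class.

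For $s\ge0$ put $g(b_1\cdots b_s)=G(x_1,\dots,x_{s+1})$. This computable function is defined on every finite binary word $\sigma$, because $\sigma000\cdots$ gives an allowed text.

**THEOREM I.1.** *From recursive text, with either generators or testers as names, a superfinite class* IS NOT *identifiable in the limit.*

PROOF. Otherwise, along every recursive $b$, the values of $g$ settle on a name of $L_b$. For any word $\sigma$, the sequence $\sigma000\cdots$ gives a finite language and $\sigma111\cdots$ an infinite one. So $\sigma$ has an extension $\sigma'$ with $g(\sigma')\ne g(\sigma)$, and one can be found by search. Iterating $\sigma\mapsto\sigma'$ from the empty word produces a recursive sequence along which $g$ never settles. Q.E.D.

(With the word "recursive" deleted, this also shows that a noncomputable learner fails on arbitrary text.)

**THEOREM I.2.** *From primitive recursive text, with testers as names, a superfinite class* IS NOT *identifiable in the limit.*

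PROOF. Suppose otherwise. Let $M$ be a machine which, given $\sigma$, runs the machine $g(\sigma)$ on $f(1),f(2),\dots$ in dovetailed fashion, and halts when it finds a rejection. Write each $t\ge1$ uniquely as $2^s(2k+1)$ with $s,k\ge0$, and define

$$b_t=1\iff M\text{ halts on }b_1\cdots b_s\text{ after exactly }k\text{ steps}.\tag{I.2}$$

Since $s<t$, this is a course-of-values recursion with a primitive recursive condition. Thus $b$ is primitive recursive, and $G$ must succeed on its text. A prefix of $b$ contributes exactly one 1 if $M$ halts on it, and none otherwise. Therefore

$$\#\{t: b_t=1\}=\#\{s: g(b_1\cdots b_s)\text{ rejects some string of }L\}.\tag{I.3}$$

If the left side is finite, then all but finitely many guesses are testers for a finite language. Each such tester rejects a string of $L$, so the right side is infinite. If the left side is infinite, then all but finitely many guesses are testers for $L$, so the right side is finite. Q.E.D.

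This completes the proof of the Main Theorem. The next two theorems supply the rest of Table I.

**THEOREM I.3.** *From any of the three informants, with either kind of name, the class of recursive languages* IS NOT *identifiable in the limit.*

PROOF. A learner for an arbitrary or methodical informant can be supplied by requesting $1,2,\dots$ in order. So suppose that $G$ succeeds with a request informant. This time put $L_b=\{t:b_t=1\}$.

To define $g(b_1\cdots b_s)$, run $G$ for $s$ rounds, answering a request $j$ by $b_j$ and stopping early if $j>s$. Take the last guess made, or a fixed default if there is none. This run is an initial part of a run on a finite language, so $g$ is total and computable.

Along a recursive $b$, the number of completed rounds tends to infinity, so $g$ settles on a name of $L_b$. The proof of Theorem I.1 now applies word for word. Q.E.D.

**THEOREM I.4.** *Each of the following classes* IS *identifiable in the limit:*

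(a) *the finite languages, from any text, with either kind of name;*

(b) *the primitive recursive languages, from any informant, with either kind of name;*

(c) *the recursively enumerable languages, from anomalous text.*

PROOF. These learners are Gold's. A tester is effectively converted into a generator which, on input $j$, outputs $j$ if the tester accepts $j$. So testers suffice in (a) and (b).

For (a), guess a canonical tester for the set of strings seen so far. This set is eventually the whole language.

For (b) and (c), let $p_1,p_2,\dots$ be an effective list of the primitive recursive functions. In (b), request strings in order if requests are required. Find the least $n$ for which $\{j:p_n(j)=1\}$ agrees with the reports so far, and guess a tester for that set computed from $n$. In (c), find the least $n$ with $p_n(j)=x_j$ for all $j\le t$, and guess a machine for $p_n$ computed from $n$.

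In both cases some least index agrees with the entire presentation, so every search halts. Each smaller index is eventually refuted, so the guesses settle on the machine for that least index. In (b) it is a tester for the language. In (c) it computes the text, and is therefore a generator for the language. Q.E.D.

## APPENDIX II

### The Facts About Primitive Recursion Which Are Used

The following facts are standard (Kleene, 1952). Binary words are coded as integers by prefixing a 1.

1. For a fixed Turing machine, "the machine halts on input $w$ after exactly $k$ steps" is a primitive recursive predicate of $w$ and $k$.

2. The primitive recursive functions are closed under composition, definition by cases, bounded sums, and *course-of-values recursion*. In the last of these, the value at $t$ is a primitive recursive function of $t$ and the list of earlier values. The numbers $s$ and $k$ in $t=2^s(2k+1)$ are primitive recursive functions of $t$.

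3. A nonempty recursively enumerable set $L$ is the range of a primitive recursive function. Indeed, fix $a\in L$ and a machine which halts exactly on $L$. Let $f(2^s(2k+1))$ be $s+1$ if the machine halts on $s+1$ after exactly $k$ steps, and $a$ otherwise.

4. There is a total recursive function $p_n(j)$ of $n$ and $j$ such that $p_1,p_2,\dots$ are exactly the primitive recursive functions of one variable. This fact is not needed for the Main Theorem.
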